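\documentclass[10pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Identity Tests for High Dimensional Data with Heavy Tails:\\ The Exact Range of Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yang, Miao and Cao proved that the corrected likelihood ratio test (CLRT) and the Ledoit--Wolf (LW) test of $\Sigma_p=I_p$ are asymptotically normal for non-Gaussian data with unknown mean. We determine how far into the tail this universality reaches, and what replaces it. For every entry distribution with more than four moments and every $\gamma\in(0,1/2)$, we find an explicit threshold $z_*\in[0,\infty]$. The null tail has a distribution-free form, with relative error $o(1)$, up to $zn^\gamma$ if $z<z_*$, but not if $z>z_*$. Past the threshold one large entry changes the exponential rate, which we compute. Under $r$ moments the normal tail is valid up to $\sqrt{(r-4)\log n}$, and the constant is sharp. For regularly varying entries we obtain exact asymptotics on both sides of the transition. The distribution-free approximations remain valid when the fourth moment is estimated.
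\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample in $\mathbb R^p$ with unknown mean and covariance matrix $\Sigma_p$. We consider the problem
\begin{equation}\label{h0}
H_0:\ \Sigma_p=I_p\quad\text{against}\quad H_1:\ \Sigma_p\ne I_p
\end{equation}
when $p=p(n)$ and $y_n=p/n\to y\in(0,\infty)$.

For Gaussian data, \citet{Bai09} introduced the CLRT, which requires $y<1$, and \citet{lw} introduced a test for all $y$. \citet{WYMC} proved central limit theorems (CLTs) for both statistics with unknown mean and an arbitrary known fourth moment. Later, \citet{ZBY} treated general linear spectral statistics with unknown mean, \citet{WHP} treated the log-determinant when $y=1$, and \citet{Yin} removed the relation between $p$ and $n$ for the LW test.

A CLT justifies a test at a fixed level. Small $p$-values, such as those needed after a multiplicity correction, call for control of the \emph{relative} error in the tail. For Gaussian data there are exact formulas, from which \citet{JW} derived moderate deviation principles for likelihood ratio tests and \citet{DHR} derived precise deviations for log-determinants. For non-Gaussian matrices, the closest results we know concern Wigner matrices and have logarithmic accuracy. They cover traces of Bernoulli matrices \citep{DE09}, determinants under matching of four moments \citep{DE13}, and deviations of order $n$ of traces when the entries have stretched exponential tails \citep{Aug}.

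In this work we replace the two CLTs of \citet{WYMC} by tail asymptotics, and we locate the exact point at which the law of the entries starts to matter. The answers have the shape familiar from sums of i.i.d.\ variables \citep{RS,Nag,IL}, although the exponents differ. The proof uses Girko's row-by-row decomposition (see \citealp{NV}), Cram\'er's tilting, and smoothing by the remaining variance as in \citet{Bol}. It also splits the data into a bounded and a sparse matrix, as in \citet{BC} and \citet{Aug}. The main new step, Proposition~\ref{core}, is a relative tail estimate that needs only a bounded fourth moment and allows entries almost as large as $\sqrt n/x$ at deviation $x$.

Section 2 states the results, Section 3 applies them to some standard distributions, and Section 4 concludes. The proofs, and the known results they use, are in the Appendix.

\section{Main Results}
As in \citet{WYMC}, the data follow the model
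\[
X_k=\Sigma_p^{1/2}Y_k+\mu,\qquad k=1,\dots,n,
\]
where the entries of $\Y=(Y_1,\dots,Y_n)=(Y_{ij})_{p\times n}$ are independent copies of a variable $Y$ with $\E Y=0$, $\E Y^2=1$ and $\E Y^4=3+\Delta$. \emph{Throughout, $H_0$ holds and $\E|Y|^r<\infty$ for some $r>4$.} Put $N=n-1$ and $S_n=N^{-1}\sum_k(X_k-\bar X)(X_k-\bar X)'$. The two statistics are
\begin{align*}
L_n&=\frac1p\tr S_n-\frac1p\log|S_n|-1,\\
W_n&=\frac1p\tr(S_n-I_p)^2-\frac{(\tr S_n)^2}{pN}-\frac{(1+\Delta)(n-2)(n-1)-2}{n(n-1)^2},
\end{align*}
with $L_n=+\infty$ if $S_n$ is singular. We use a common notation for them. For the CLRT, where $y<1$, let
\begin{gather*}
Z_n=\frac{pL_n-p-(n-p-\frac32)\log(1-y_n)-y_n(\Delta/2-1)}{\sigma_n},\\
\sigma_n^2=-2y_n-2\log(1-y_n),\qquad \kappa_n=\frac{4y_n^2}{(1-y_n)\sigma_n^3},\qquad d=2 .
\end{gather*}
For the LW test, let
\[
Z_n=\frac{pW_n}{\sigma_n},\qquad \sigma_n=2y_n,\qquad \kappa_n=\frac{4(1+y_n)}{y_n},\qquad d=4 .
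\]
Theorems 2.1 and 2.2 of \citet{WYMC} say that $P(Z_n>x)\to1-\Phi(x)$ for fixed $x$, and need only four moments. Write $\sigma=\lim\sigma_n$ and
\[
F_n(x)=(1-\Phi(x))\exp\Big(\frac{\kappa_nx^3}{6n}\Big).
\]
This function does not depend on the law of $Y$. The symbol $\sim$ means that the ratio of the two sides tends to one.

We shall see that one entry of size $\sqrt n(\sigma x)^{1/d}$ raises $Z_n$ by about $x$ when $x$ is large. Comparing its probability with $e^{-x^2/2}$ at $x\asymp n^\gamma$ leads to the quantities
\begin{gather*}
\beta=\frac{4d\gamma}{d+2\gamma},\qquad \theta=\frac\beta d,\qquad
a=\liminf_{u\to\infty}\frac{-\log P(|Y|>u)}{u^\beta}\in[0,\infty],\\
z_*=\frac{2-\theta}{2(1-\theta)}\big(2(1-\theta)a\sigma^\theta\big)^{1/(2-\theta)},\qquad
I(z)=\inf_{0\le t\le z}\Big\{\frac{(z-t)^2}2+a(\sigma t)^\theta\Big\},
\end{gather*}
where $\infty\cdot0=0$. For $\gamma<1/2$ we have $\beta<2$ and $\theta<1$. If $0<a<\infty$, then $z_*$ is the minimum of $t/2+a\sigma^\theta t^{\theta-1}$ over $t>0$, and it is attained at a point $t<z_*$. Hence $I(z)=z^2/2$ for $z\le z_*$, and $I(z)<z^2/2$ for $z>z_*$. This is also clear for $a=0$ and $a=\infty$.

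\begin{thm}\label{main}
Let $0<\gamma<1/2$. The following hold for both tests.

(i) If $0<z<z_*$, then
\begin{equation}\label{univ}
P(Z_n>x)\sim F_n(x)\quad\text{uniformly in }0\le x\le zn^\gamma .
\end{equation}

(ii) For every $z>0$,
\[
\limsup_{n\to\infty}n^{-2\gamma}\log P(Z_n>zn^\gamma)=-I(z).
\]
This is a limit whenever the lower limit defining $a$ is a limit. In particular, \eqref{univ} fails for every $z>z_*$.
\end{thm}

Thus \eqref{univ} holds for some $z>0$ \emph{if and only if} $\E\exp(c|Y|^\beta)<\infty$ for some $c>0$, where
\[
\beta=\frac{4\gamma}{1+\gamma}\quad\text{(CLRT)},\qquad \beta=\frac{8\gamma}{2+\gamma}\quad\text{(LW)}.
\]
No symmetry, density or matching of moments is assumed. Taking $\gamma=1/3$ shows that the plain normal tail is accurate for $x=o(n^{1/3})$ under this condition with $\beta=1$ for the CLRT and $\beta=8/7$ for the LW test. It also shows that the normal tail is not accurate on any interval $[0,zn^{1/3}]$, whatever the law of $Y$.

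For the CLRT the exponent $1/2$ cannot be exceeded, even for bounded data. If $Y$ has an atom of mass $\pi$, the first row of $\Y$ is constant with probability at least $\pi^n$. Then $P(Z_n=\infty)\ge\pi^n$, which is far larger than $F_n(C\sqrt n)$ for large $C$.

For polynomial tails $z_*=0$, and the transition takes place on a logarithmic scale.

\begin{thm}\label{poly}
The following hold for both tests.

(i) If $\E|Y|^r<\infty$ with $r>4$, then $P(Z_n>x)\sim1-\Phi(x)$ uniformly in $0\le x\le\sqrt{(r-4)\log n}$.

(ii) If $P(|Y|>u)$ is regularly varying with index $-\alpha$, where $\alpha>4$, then for every $A>0$,
\[
P(Z_n>x)\sim1-\Phi(x)+np\,P\big(|Y|>\sqrt n(\sigma x)^{1/d}\big)\quad\text{uniformly in }1\le x\le n^A .
\]
\end{thm}

Part (ii), with $\alpha$ slightly larger than $r$, shows that the constant $r-4$ in (i) cannot be increased.

The statistic $Z_n$ involves $\Delta$, which is usually unknown. Let $X_{ik}$ be the $i$th coordinate of $X_k$, and set
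\[
\hat\Delta=\frac1{2p\lfloor n/2\rfloor}\sum_{i\le p}\sum_{k\le n/2}(X_{i,2k}-X_{i,2k-1})^4-6 .
\]

\begin{thm}\label{plug}
Theorems \ref{main}(i) and \ref{poly}(i) remain true, on the same ranges, when $\Delta$ is replaced by $\hat\Delta$ in $Z_n$.
\end{thm}

\section{Examples}
The examples below are consequences of the theorems; we report no simulations.

\subsection{Gaussian, uniform and two-point data}
Here $a=\infty$ for every $\gamma<1/2$. Hence these laws have the same null tail, up to a factor $1+o(1)$, at all levels above $\exp(-n^{1-\epsilon})$, for any $\epsilon>0$.

\subsection{Gamma data}
Let $Y$ be a centered Gamma variable with shape $4$ and scale $1/2$, as in the experiments of \citet{WYMC}. With $\beta=1$ we have $a=2$. Universality ends at
\[
x=\tfrac32(4\sigma)^{1/3}n^{1/3}\quad\text{(CLRT)},\qquad x=\tfrac76(162y)^{1/7}n^{2/7}\quad\text{(LW)}.
\]
So the LW test loses its calibration earlier than the CLRT.

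\subsection{Student data}
Let $Y$ be a standardized $t$ variable with $\alpha>4$ degrees of freedom. Use the normal critical value of level $n^{-\rho}$. By Theorem~\ref{poly}, the true size is $(1+o(1))n^{-\rho}$ if $\rho\le(\alpha-4)/2$. For every larger $\rho$ it is $n^{-(\alpha-4)/2+o(1)}$. Past the transition the tail decays like $x^{-\alpha/2}$ for the CLRT, and only like $x^{-\alpha/4}$ for the LW test.

\section{Conclusions}
The null tails of the CLRT and the LW test are distribution-free up to an explicit threshold determined by the tail of one entry. Beyond it, a single large entry changes the answer, and it affects the LW test more strongly.

Our results do not cover the CLRT with $y=1$, or the endpoint $\gamma=1/2$. For stretched exponential tails beyond $z_*$ we have obtained the exponential rate but not the prefactor.

\section{Appendix}
Positive constants $c,C$ do not depend on $n$, and $n$ is always large. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Put $H=I_n-\bm1\bm1'/n$, so that $S_n=\Y H\Y'/N$ and $H_{jj}/N=1/n$. For a random vector $\bm x\in\mathbb R^n$, let $q_A=\bm x'A\bm x-\tr A$.

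\subsection{Preliminary results}
In (P1)--(P3), the entries of $\bm x$ and $\Y$ are i.i.d., with mean $0$, variance $1$, fourth moment at most $C$ and modulus at most $b$.

\begin{itemize}
\item[(P1)] \citep{Tal} A convex $L$-Lipschitz function of the entries deviates from its median by more than $u$ with probability at most $4e^{-cu^2/(bL)^2}$.
\item[(P2)] (Hanson--Wright; see \citealp{RV}) If $\|D\|_F\le C$, then $P(|q_D|>u)\le Ce^{-cu/b^2}$.
\item[(P3)] \citep{Lat} $\E\|\Y\|\le C\sqrt n$. With (P1), this gives $P(\|\Y\|>C\sqrt n)\le4e^{-cn/b^2}$.
\item[(P4)] \citep[Theorem 6]{MS} Attach an $n\times n$ matrix of norm at most one to each edge of a connected multigraph. Sum the product of the corresponding entries over all labelings of the vertices by $1,\dots,n$. The modulus of this sum is at most $n$ if the graph has no bridge. Otherwise it is at most $n^{L/2}$, where $L$ is the number of leaves in the tree of two-edge-connected components.
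\item[(P5)] \citep[Theorem 1]{Tik} Suppose $y<1$ and the i.i.d.\ entries of $\Y$ satisfy $\sup_uP(|Y_{11}-u|\le c)\le1-c$. Then there are $c_1,c_2>0$ such that $P(s_{\min}(\Y'+D)\le c_1\sqrt n)\le e^{-c_2n}$ for every nonrandom $n\times p$ matrix $D$.
\item[(P6)] (Beurling--Selberg; see \citealp{Vaa}) For a bounded interval $J$ and $\Lambda>0$, there are continuous integrable functions $f_-\le1_J\le f_+$ whose Fourier transforms are supported in $[-\Lambda,\Lambda]$ and which satisfy $\int|f_\pm-1_J|\le2\pi/\Lambda$.
\end{itemize}

\subsection{Bounded entries}
In this subsection the law of $Y$, and hence $\Delta$, may depend on $n$.

\begin{prop}\label{core}
Fix $0<\delta\le1/6$. Suppose $\E Y=0$, $\E Y^2=1$, $\E Y^4\le C$ and $|Y|\le b$, where $1\le b\le n^{1/2-3\delta}$. Then $Z_n$ converges in distribution to the standard normal law, and $P(Z_n>x)\sim F_n(x)$ uniformly in $0\le x\le n^{1/2-3\delta}/b$.
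\end{prop}

Set
\[
\ell=n^{1/2-\delta}/b\ge n^{2\delta},\qquad \Lambda=n^{-\delta}\ell,\qquad \epsilon=b\Lambda/\sqrt n=n^{-2\delta}.
\]
Given a constant $C_0$, call a pair $(A,B)$ of real symmetric $n\times n$ matrices \emph{regular} if $\tr A=0$, $\tr B=1$, $\|A\|+\|B\|\le C_0/n$, and
\[
\sum_j(nA_{jj})^2+\sum_j(nB_{jj}-1)^2\le C_0b^2\log n,\qquad \sum_{j,l}|nA_{jl}|^3\le C_0b\sqrt{n\log n}.
\]
The first lemma describes the contribution of one row $\bm x$ of $\Y$.

\begin{lem}\label{row}
Let $(A,B)$ be regular. Let $|g(u)-g_2u^2|\le C|u|^3$ for $|u|\le1/2$, where $0\le g_2\le1$. For complex $|\la|\le3\Lambda$ and $|\tau|\le n^{-\delta}$,
\begin{multline*}
\log\E\big[e^{\la q_A+\tau q_B+\la g(q_B)};\,|q_B|\le\tfrac12\big]
=\la g_2\Big(2\tr B^2+\frac\Delta n\Big)+\la^2\tr A^2+2\la\tau\tr AB\\
+\la^3\Big(\frac43\tr A^3+4g_2(\tr AB)^2\Big)+O(n^{-1-\delta}).
\end{multline*}
\end{lem}

\noindent\emph{Proof. Step 1: tails.} For symmetric matrices,
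\begin{equation}\label{cov}
\Cov(q_A,q_B)=2\tr AB+\Delta\sum_jA_{jj}B_{jj}.
\end{equation}
Let $D\ge0$ and $\|D\|\le C/n$. The function $|D^{1/2}\bm x|$ is convex and $Cn^{-1/2}$-Lipschitz. By \eqref{cov}, the square of its median is $\tr D+O(n^{-1/2})$. Hence (P1) gives
\begin{equation}\label{tail}
P(|q_D|>u)\le C\exp\big(-cn\min(u,u^2)/b^2\big).
\end{equation}
Splitting into positive and negative parts extends this to all symmetric $D$ with $\|D\|\le C/n$. In particular, $P(\sqrt n|q_D|/b>u)\le Ce^{-cu}$.

\emph{Step 2: cumulants.} For matrices $D_j$ of norm at most one, we claim that
\begin{equation}\label{cum}
|\cum(q_{D_1},q_{D_2},q_{D_3})|\le Cb^2n,\qquad
|\cum(q_{D_1},\dots,q_{D_k})|\le C_kb^kn^{k/2-1}\quad(k\ge4).
\end{equation}
By the formula for cumulants of products, the cumulant is a finite sum of graph sums as in (P4). Each graph is connected, has $k$ edges and has minimum degree at least two. A vertex of degree $j$ carries the weight $\cum_j(Y)=O(b^{(j-4)_+})$.

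Each leaf component contains an edge, and $L\ge3$ leaves require at least $L$ bridges. So the graph sum is at most $n^{\max(1,k/4)}$. It is also at most $n^v$, where $v$ is the number of vertices. The total weight is $O(b^e)$ with $e=\sum(\deg-4)_+$. If $k=3$, then $e\le2$, which gives the first bound. If $k\ge4$ and $e\le k$, use $\max(1,k/4)\le k/2-1$. If $e>k$, then $e\le2k-2v-2$, and $b\le\sqrt n$ gives $b^en^v\le b^kn^{k/2-1}$. This proves \eqref{cum}.

\emph{Step 3: the quadratic part.} Let $Q=\la q_A+\tau q_B$, for now with $|\la|,|\tau|\le4\Lambda$. By Step 1, $|\E e^{\zeta Q}-1|\le1/2$ for complex $|\zeta|\le c/\epsilon$. Cauchy's estimate gives $|\cum_k(Q)|/k!\le(\epsilon/c)^k$. Use this for $k$ beyond a large fixed integer, and \eqref{cum} for the other $k\ge4$. We get
\[
\mathcal K:=\log\E e^Q=\tfrac12\cum_2(Q)+\tfrac16\cum_3(Q)+O(\epsilon^4/n).
\]
The remainder is analytic, so for $|\tau|\le\Lambda$ its $j$th derivative in $\tau$ is $O(\epsilon^4n^{-1}\Lambda^{-j})$. For $\la,\tau$ as in the lemma, \eqref{cum} therefore yields
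\begin{gather*}
\mathcal K=\tfrac12\la^2\Var q_A+\la\tau\Cov(q_A,q_B)+\tfrac16\la^3\cum_3(q_A)+O(n^{-1-\delta}),\\
\partial_\tau\mathcal K=\la\Cov(q_A,q_B)+O(n^{-1-\delta}),\qquad
\partial_\tau^2\mathcal K=\Var q_B+O\big(\epsilon^2/(n\Lambda)\big).
\end{gather*}

\emph{Step 4: the function $g$.} On $\{|q_A|,|q_B|\le1/\ell\}$ we have $|e^Q|\le C$ and
\[
e^{\la g(q_B)}=1+\la g_2q_B^2+O(n^{-\delta}q_B^2).
\]
The complement has probability at most $C\exp(-cn^\delta)$. Both the integrand of the lemma and $e^Q(1+\la g_2q_B^2)$ are bounded in modulus by $Ce^{C\Lambda(|q_A|+|q_B|)}$, which has bounded second moment by Step 1. So, up to $O(n^{-1-\delta})$, the expectation in the lemma equals
\[
\E e^Q(1+\la g_2q_B^2)=e^{\mathcal K}\big(1+\la g_2\{\partial_\tau^2\mathcal K+(\partial_\tau\mathcal K)^2\}\big).
\]
Here $\mathcal K=o(1)$, and the last factor is $1+O(\Lambda/n)$. The logarithm is thus
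\[
\mathcal K+g_2\{\la\Var q_B+\la^3\Cov(q_A,q_B)^2\}+O(n^{-1-\delta}).
\]

\emph{Step 5: regularity.} By \eqref{cov} and the trace conditions, $\Var q_A$, $\Cov(q_A,q_B)$ and $\Var q_B$ equal $2\tr A^2$, $2\tr AB$ and $2\tr B^2+\Delta/n$, with errors $O(b^2n^{-2}\log n)$. Also,
\begin{align*}
\cum_3(q_A)&=8\tr A^3+12\Delta\sum_jA_{jj}(A^2)_{jj}+\cum_6(Y)\sum_jA_{jj}^3\\
&\quad+(\E Y^3)^2\sum_{j,l}(6A_{jj}A_{jl}A_{ll}+4A_{jl}^3)
=8\tr A^3+O(b^3n^{-5/2}\log n).
\end{align*}
These errors contribute $O(\epsilon^2n^{-1}\log n)$ in total. \hfill$\square$

\medskip
Let $\bm x_1,\dots,\bm x_p$ be the rows of $\Y$, written as column vectors, and let $\mathcal F_i$ be generated by the first $i$ of them. We now define $\mathcal F_{i-1}$-measurable pairs $(A_i,B_i)$ and increments $\xi_i$. At step $i$ all quadratic forms are evaluated at $\bm x_i$. We write $q_i=q_{B_i}$ and $T_i=\xi_1+\dots+\xi_i$.

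\emph{CLRT.} Let $P_i$ project onto the orthogonal complement of $\bm1,\bm x_1,\dots,\bm x_{i-1}$, and let $k_i=n-i$. Put
\[
B_i=P_i/k_i,\qquad A_i=H/N-B_i,\qquad \xi_i=q_{A_i}+q_i-\log(1+q_i).
\]
As long as the preceding $q_j$ exceed $-1$, the rank of $P_i$ is $k_i$. Since $|NS_n|=\prod_i\bm x_i'P_i\bm x_i$, we have $pL_n=T_p-\sum_i\log(k_i/N)$ when all $q_i>-1$.

\emph{LW test.} Let $\bm z_i=H\bm x_i/\sqrt N$ and $K_i=\sum_{j\le i}(\bm z_j\bm z_j'-|\bm z_j|^2H/N)$. Put
\[
B_i=H/N,\qquad A_i=2K_{i-1}/N,\qquad \xi_i=q_{A_i}+q_i^2-(1+q_i)^2/N .
\]
Here $|\bm z_i|^2=1+q_i$. If $S^{(i)}$ is the leading $i\times i$ block of $S_n$, direct expansion gives $T_i=\tr(S^{(i)}-I_i)^2-(\tr S^{(i)})^2/N$. Hence $pW_n=T_p-y_n(1+\Delta)+O(1/n)$, and
\begin{equation}\label{gam}
\Gamma_i:=\tr K_i^2-i=T_i+2\sum_{j\le i}q_j .
\end{equation}

Let $R_i\in\mathcal F_{i-1}$ be the event that $(A_i,B_i)$ is regular. For the LW test we also require $|\Gamma_{i-1}|\le\sqrt n$ and $|\tr K_{i-1}^3-(i-1)|\le\sqrt n$. Put $G_i=\bigcap_{j\le i}(R_j\cap\{|q_j|\le1/2\})$.

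\begin{lem}\label{good}
If $C_0$ is large enough, then $P(G_p^c)\le e^{-c\ell^2}$.
\end{lem}

\noindent\emph{Proof.} Call an adapted sequence $(\zeta_i)$ \emph{admissible} if $|\E(\zeta_i|\mathcal F_{i-1})|\le Cn^{-1/2}$ and $|\zeta_i|\le C(1+\sum_{j\le3}|q_{D_{ij}}|)$, for some $\mathcal F_{i-1}$-measurable matrices with $\|D_{ij}\|_F\le C$. Then
\begin{equation}\label{mart}
P\Big(\max_{i\le p}|\zeta_1+\dots+\zeta_i|>Cb\ell\sqrt n\Big)\le2pe^{-\ell^2}.
\end{equation}
Indeed, put $\vartheta=\ell/(b\sqrt n)=n^{-\delta}b^{-2}$. We have $\E(\zeta_i^2e^{\vartheta|\zeta_i|}|\mathcal F_{i-1})\le C$, by \eqref{cov} on $\{|\zeta_i|\le1/\vartheta\}$ and by (P2) on its complement. So $\E(e^{\pm\vartheta\zeta_i}|\mathcal F_{i-1})\le\exp(C\vartheta n^{-1/2}+C\vartheta^2)$. The product of these bounds is at most $e^{C\ell^2}$, and Markov's inequality gives \eqref{mart}.

Let $O_i$ be the event that $|q_j|\le1/2$ and $\|A_j\|\le C_1/n$ for all $j\le i$. It is the intersection of $\{|q_i|\le1/2\}$ with an event in $\mathcal F_{i-1}$, on which we work below. For large $C_1$, \eqref{tail} and (P3) give $P(O_p^c)\le Cne^{-cn/b^2}\le e^{-\ell^2}$.

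Fix a symmetric $D$ with $\|D\|_F\le1$, and put $\zeta_i=n^2\tr(D(A_{i+1}-A_i))1_{O_i}$ for $i<p$. For the CLRT, $P_{i+1}=P_i-\bm u\bm u'$ with $\bm u=P_i\bm x_i/|P_i\bm x_i|$. Therefore
\[
\zeta_i=\frac{n^2}{k_i(k_i-1)}\frac{q_{D^\circ}}{1+q_i}1_{O_i},\qquad D^\circ=P_iDP_i-\frac{\tr DP_i}{k_i}P_i .
\]
For the LW test, $\zeta_i=2(n/N)^2q_{D^\circ}1_{O_i}$, with $(P_i,k_i)$ replaced by $(H,N)$. In both cases $\|D^\circ\|_F\le1$. The factors $1_{\{|q_i|\le1/2\}}/(1+q_i)$ and $1_{\{|q_i|\le1/2\}}$ differ from $1$ by at most $2|q_i|$. By Cauchy--Schwarz the conditional mean of $\zeta_i$ is $O(n^{-1/2})$, so $(\zeta_i)$ is admissible. Since $A_1=0$, we obtain $\max_i|n\tr DA_i|\le Cb\ell/\sqrt n$ on $O_p$, outside an event of probability $2pe^{-\ell^2}$. Symmetrizing extends this to nonsymmetric $D$.

Put $m=\lfloor\ell^2/(6\log n)\rfloor\in[1,n]$. For each set $J$ of $m$ matrix positions, take a $1/2$-net of the unit sphere of matrices supported on $J$. There are at most $(5n^2)^m\le e^{\ell^2/2}$ net points in all. So, with probability at least $1-e^{-c\ell^2}$,
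\[
\sum_{(j,l)\in J}(nA_i)_{jl}^2\le\frac{Cb^2\ell^2}n\le C\min\Big(1,\frac{mb^2\log n}n\Big)\quad\text{for all }i,J .
\]
Covering the diagonal by at most $2n/m$ such sets gives $\sum_j(nA_i)_{jj}^2\le Cb^2\log n$. This also handles $B_i$, because $(nB_i)_{jj}-1$ is $-(nA_i)_{jj}$ or $0$. The $m$ entries of largest modulus contribute $O(1)$ to $\sum_{j,l}|(nA_i)_{jl}|^3$. Each other entry is $O(b\sqrt{\log n/n})$, and $\|nA_i\|_F^2\le Cn$. Thus all the pairs are regular.

It remains to check the two extra conditions for the LW test. With $K=K_{i-1}$ and $U=K_i-K_{i-1}$, we have $\tr K_i^3-\tr K^3=3\tr K^2U+3\tr KU^2+\tr U^3$, where
\begin{gather*}
\tr K^2U=q_{(K^2-(\tr K^2)H/N)/N},\qquad \tr KU^2=\tfrac12(1-2/N)(1+q_i)q_{A_i},\\
\tr U^3=(1-3/N+2/N^2)(1+q_i)^3 .
\end{gather*}
On $O_i$ we have $|q_{A_i}|\le C$. By these formulas and \eqref{gam}, the increments of $\tr K_i^3-i$ and of $\Gamma_i$ have there the form $q_D+O(q_{A_i}^2+q_i^2+1/n)$, with $D$ being $\mathcal F_{i-1}$-measurable and $\|D\|\le C/n$. Multiplied by $\sqrt n\,1_{O_i}$, they are admissible, again by Cauchy--Schwarz. So \eqref{mart} bounds both processes by $Cb\ell\le\sqrt n$. \hfill$\square$

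\medskip
\noindent\emph{Proof of Proposition \ref{core}. Step 1: an approximate martingale.} For the CLRT, put $\nu_i=\Gamma_i=0$ and
\[
m_i=\frac1{k_i}+\frac\Delta{2n},\qquad v_i=\frac2{k_i}-\frac2N,\qquad w_i=\frac4{k_i^2}-\frac4{N^2}.
\]
For the LW test, put $\nu_i=4\la^2(p-i)/N^2$ and
\[
m_i=\frac{1+\Delta}n,\qquad v_i=\frac{8(i-1)}{N^2},\qquad w_i=\frac{64(i-1)}{N^3}+\frac{192(i-1)(p-i)}{N^4}.
\]
Let $\psi_i(\la)=m_i\la+v_i\la^2/2+w_i\la^3/6$, $\Psi_i=\sum_{j>i}\psi_j$, and
\[
\mathcal M_i(\la)=\exp\{\la T_i+\nu_i\Gamma_i+\Psi_i(\la)\}1_{G_i}.
\]
Thus $\mathcal M_0=e^{\Psi_0(\la)}$ and $\mathcal M_p=e^{\la T_p}1_{G_p}$. We claim that, for complex $|\la|\le2\Lambda$,
\begin{equation}\label{step}
\E(\mathcal M_i|\mathcal F_{i-1})=\mathcal M_{i-1}1_{R_i}\big(1+O(n^{-1-\delta})\big).
\end{equation}
For the CLRT, apply Lemma~\ref{row} with $\tau=0$ and $g_2=1/2$, using
\[
\tr B_i^2=\frac1{k_i},\qquad \tr A_i^2=-\tr A_iB_i=\frac{v_i}2,\qquad \tr A_i^3=\frac{v_i}2\Big(\frac2N-\frac1{k_i}\Big).
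\]
For the LW test, put $\la_i=\la+\nu_i$ and note that $\nu_i=O(n^{-4\delta})$. By \eqref{gam}, the increment of $\la T_i+\nu_i\Gamma_i$ is $\la_i\xi_i+2\nu_iq_i-4\la^2\Gamma_{i-1}/N^2$. Apply Lemma~\ref{row} with $\la_i$, $\tau=2\nu_i-2\la_i/N$ and $g(u)=(1-1/N)u^2$. Since $\tr A_iB_i=0$, the logarithm of the conditional expectation is
\[
\frac{(1+\Delta)\la_i}n+\frac{4\la_i^2(i-1+\Gamma_{i-1})-4\la^2\Gamma_{i-1}}{N^2}+\frac{32\la_i^3\tr K_{i-1}^3}{3N^3}+O(n^{-1-\delta}).
\]
On $R_i$ this equals $\psi_i(\la)+O(n^{-1-\delta})$, which proves \eqref{step}.

\emph{Step 2: the Laplace transform.} By \eqref{step}, $\E\mathcal M_i(s)\le Ce^{\Psi_0(s)}$ for real $0\le s\le2\Lambda$. Now let $\la=s+\mathrm it$ with $0\le s\le\Lambda$ and $|t|\le\Lambda$. We have $w_j\ge0$ and $\sum_{j>i}v_j\ge c(p-i)/n$. Also $|\Gamma_i|\le2\sqrt n$ on $G_i$. Hence
\[
|\mathcal M_i(\la)|\le\mathcal M_i(s)e^{-ct^2(p-i)/n},\qquad \mathcal M_i(s)^2\le e^{C\Lambda^2}\mathcal M_i(2s).
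\]
Cauchy--Schwarz and Lemma~\ref{good} give $\E[|\mathcal M_{i-1}(\la)|;R_i^c]\le e^{C\Lambda^2-c\ell^2}$, which is negligible since $\Lambda=n^{-\delta}\ell$. Summing \eqref{step} over $i$, and using $n^{-1}\sum_{j=1}^pe^{-ct^2j/n}\le C/(1+t^2)$, we get
\begin{equation}\label{lap}
\big|\E[e^{\la T_p};G_p]-e^{\Psi_0(\la)}\big|\le\frac{Cn^{-\delta}}{1+t^2}\,e^{\Psi_0(s)}.
\end{equation}
Let $\bar m,\bar v,\bar w$ be the sums of the $m_i,v_i,w_i$. Then $\bar v=\sigma_n^2+O(1/n)$ and $\bar w=\kappa_n\sigma_n^3/n+O(n^{-2})$. For the CLRT, Stirling's formula gives
\[
\sum_i\Big(\frac1{k_i}-\log\frac{k_i}N\Big)=p+\Big(n-p-\frac32\Big)\log(1-y_n)-y_n+O(1/n).
\]
So, for both tests, $\sigma_nZ_n=T_p-\bar m+O(1/n)$ on $G_p$, with a nonrandom remainder. Taking $s=0$ in \eqref{lap} proves the CLT, and with it the case $x\le1$.

\emph{Step 3: inversion.} Let $x\ge1$. On $G_p$, the event $\{Z_n>x\}$ is $\{T_p-\bar m>u\}$, where $u=\sigma_nx+O(1/n)$. Choose $s>0$ with $\bar vs+\bar ws^2/2=u$. Then $s=u/\bar v+O(x^2/n)$ and $c\le s\le Cn^{-\delta}\Lambda$. Define the finite measure
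\[
\Pi(J)=e^{-\Psi_0(s)}\E[e^{sT_p};\,T_p-\bar m-u\in J,\ G_p].
\]
By \eqref{lap}, its Fourier transform on $[-\Lambda,\Lambda]$ is
\[
\exp\{-(\bar v+\bar ws)t^2/2-\mathrm i\bar wt^3/6\}+O\big(n^{-\delta}/(1+t^2)\big).
\]
This is within $O(n^{-\delta})$ of $e^{-\bar vt^2/2}$ in $L^1[-\Lambda,\Lambda]$. Integrating the functions in (P6) and using Fourier inversion gives, for all $h>0$,
\[
\Pi((0,h])=\Phi(h/\sqrt{\bar v})-\tfrac12+O(n^{-\delta}h+1/\Lambda).
\]
Consequently,
\begin{align*}
P(Z_n>x,\,G_p)&=e^{\Psi_0(s)-s(\bar m+u)}\int_0^\infty se^{-sh}\,\Pi((0,h])\,dh\\
&=e^{\Psi_0(s)-s(\bar m+u)}\Big\{e^{\bar vs^2/2}\big(1-\Phi(s\sqrt{\bar v})\big)+O(n^{-\delta}/s)\Big\}.
\end{align*}
The first term in braces is of order $1/s$. Since $s\sqrt{\bar v}\sim x$, the braces are asymptotic to $e^{x^2/2}(1-\Phi(x))$. The exponent in front equals
\[
-\frac{u^2}{2\bar v}+\frac{\bar wu^3}{6\bar v^3}+O\Big(\frac{x^4}{n^2}\Big)=-\frac{x^2}2+\frac{\kappa_nx^3}{6n}+o(1).
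\]
Finally $P(G_p^c)=o(F_n(x))$, because $x\le n^{-2\delta}\ell$. \hfill$\square$

\subsection{Separating the large entries}
We return to a fixed law of $Y$. Put $\varepsilon_n=n^2b^{-4}\E[Y^4;|Y|>b]$. Let $b=b_n\to\infty$ and $x_n\ge1$ satisfy
\begin{equation}\label{level}
x_nb\le n^{1/2-\delta'}\ \text{ for some }\delta'>0,\qquad x_n\varepsilon_n\to0 .
\end{equation}
Call $Y_{ij}$ \emph{large} if $|Y_{ij}|>b$. Replace each large entry by an independent variable with the law of $Y$ given $|Y|\le b$, and call the result $\tilde\Y$. Its entries are i.i.d.\ with this conditional law. Moreover, $\tilde\Y$ is independent of the array $V_{ij}=|Y_{ij}|1_{\{|Y_{ij}|>b\}}$.

Let $\tilde S_n$ and $\tilde Z_n$ be computed from $\tilde\Y$, keeping the original $\Delta$. Let $M$ be the number of large entries, so that $P(M\ge m)\le(C\varepsilon_n)^m$. Put
\[
e_1=n^{-1/2}\sum V_{ij},\qquad e_2=\Big(n^{-1}\sum V_{ij}^2\Big)^{1/2}\le e_1 .
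\]

\begin{lem}\label{split}
Assume \eqref{level}.

(a) $\tilde Z_n$ is asymptotically standard normal, and $P(\tilde Z_n>x)\sim F_n(x)$ uniformly on $[0,x_n]$.

(b) There are events $\tilde{\mathcal E}$ and $\mathcal E_0$, the first determined by $\tilde\Y$, with $P(\tilde{\mathcal E}^c)\le Ce^{-cn/b^2}$ and $P(\mathcal E_0^c)\le Ce^{-cn}$, and with the following property. For each $\eta\in(0,1]$ and large $n$, on $\mathcal E=\tilde{\mathcal E}\cap\mathcal E_0\cap\{M\le n/b^2\}$,
\begin{align}
\sigma(Z_n-\tilde Z_n)&\le(1+\eta)e_2^d+C_\eta e_1,\label{up}\\
\sigma(Z_n-\tilde Z_n)&\ge(1-\eta)e_2^d-C_\eta\qquad\text{if }M=1.\label{low}
\end{align}
In particular, $P(\mathcal E^c)\le Ce^{-cn/b^2}=o(1-\Phi(x_n))$.
\end{lem}

\noindent\emph{Proof.} For the CLRT we first show that $s_{\min}(H\Y')\ge c\sqrt n$ outside an event of probability $Ce^{-cn}$. Let $\bar Y=\Y\bm1/n$. A unit vector $\bm v\in\mathbb R^p$ has a coordinate with $|v_j|\ge p^{-1/2}$. Then $H\Y'\bm v=(\Y'-\tau\bm1\bm e_j')\bm v$, where $\bm e_j$ is the $j$th basis vector and $|\tau|=|\bm v'\bar Y/v_j|\le\sqrt p|\bar Y|$. By Markov's inequality, $\sqrt p|\bar Y|\le e^{c_2n/2}$ outside an event of probability $Cp^2e^{-c_2n}$. Apply (P5) for every $j$, and every $\tau$ in a grid of mesh $c_1/2$ covering this range. A union bound proves the assertion. The same argument applies to $\tilde\Y$.

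Let $\tilde{\mathcal E}$ be the event that $\|\tilde\Y H\|\le C\sqrt n$ and, for the CLRT, $s_{\min}(H\tilde\Y')\ge c\sqrt n$. Centering the entries does not change $\tilde\Y H$, so (P3) applies. Let $\mathcal E_0=\{s_{\min}(H\Y')\ge c\sqrt n\}$ for the CLRT, and let it be the whole space for the LW test.

(a) Let the conditional law have variance $\tilde s^2$ and excess kurtosis $\tilde\Delta$. Then $n|\tilde s^2-1|+|\tilde\Delta-\Delta|\le C\varepsilon_n$. Standardizing the entries divides $\tilde S_n$ by $\tilde s^2$ and leaves them bounded by $2b$. On $\tilde{\mathcal E}$, this operation and the change from $\Delta$ to $\tilde\Delta$ alter $\tilde Z_n$ by $O(\varepsilon_n)$. Apply Proposition~\ref{core} with a small $\delta$, and note that $F_n(x+O(\varepsilon_n))\sim F_n(x)$ on $[0,x_n]$.

(b) Put $E=(\Y-\tilde\Y)H/\sqrt N$ and $h=\|E\|_F$. On $\mathcal E$ we claim that
\begin{equation}\label{pert}
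\sigma_n(Z_n-\tilde Z_n)=\tr(EE')^{d/2}+O(\|E\|_*+h^{d-1}+h^d/n).
\end{equation}
First, $\tr S_n-\tr\tilde S_n=h^2+O(\|E\|_*)$. By Mirsky's inequality, the singular values of $\Y H/\sqrt N$ and $\tilde\Y H/\sqrt N$ differ by at most $\|E\|_*$ in $\ell^1$. For the CLRT they are bounded below, so the log-determinants differ by $O(\|E\|_*)$. This proves \eqref{pert} for $d=2$.

For $d=4$, expansion gives $\tr S_n^2-\tr\tilde S_n^2=\tr(EE')^2+O(\|E\|_*+h^2+h^3)$. We also have $\tr\tilde S_n\le Cn$ and $|\tr S_n-\tr\tilde S_n|\le C\sqrt nh+h^2$. So $(\tr S_n)^2/N$ changes by $O(\|E\|_*+h^2+h^4/n)$. As $h^2\le\|E\|_*+h^3$, \eqref{pert} follows.

Now $h\le\|E\|_*\le Ce_1$ and $\tr(EE')^{d/2}\le h^d$. The replacement entries have Euclidean norm at most $b\sqrt M\le\sqrt n\min(1,e_2)$, so $h\le\sqrt{n/N}\,(e_2+\min(1,e_2))$. Together with $h^{d-1}\le\eta h^d+C_\eta h$, this gives \eqref{up} after adjusting $\eta$. If $M=1$, then $E$ has rank one, so $\|E\|_*=h$ and $\tr(EE')^{d/2}=h^d$. Also $h\ge e_2-1$. This gives \eqref{low}. \hfill$\square$

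\medskip
By independence, uniformly on $[0,x_n]$,
\begin{equation}\label{none}
P(Z_n>x,\,M=0)=P(\tilde Z_n>x)P(M=0)\sim F_n(x).
\end{equation}

\subsection{Proof of Theorem \ref{main}}
Suppose first that $a>0$, and fix $z>0$. Take $x_n=zn^\gamma$ and $b=n^{\delta_0}$ with $0<\delta_0<1/2-\gamma$. Then \eqref{level} holds. Fix $0<a'<a$ and put $\Theta=\sum V_{ij}^\beta$. For every $A>0$,
\begin{equation}\label{rare}
\E[e^{a'\Theta};M\ge1]\le\big(1+\E[e^{a'|Y|^\beta};|Y|>b]\big)^{np}-1=O(n^{-A}).
\end{equation}
By \eqref{rare} and Markov's inequality, the event $\mathcal E'=\mathcal E\cap\{a'\Theta\le z^2n^{2\gamma}\}$ fails with probability $o(1-\Phi(x_n))$.

Define $t\ge0$ by $\Theta=n^{2\gamma}(\sigma t)^\theta$. On $\mathcal E'$ it is bounded. Since $\beta<2$ and $2\gamma/\beta=1/2+\gamma/d$,
\[
e_2^d\le n^{-d/2}\Theta^{d/\beta}=\sigma tn^\gamma .
\]
If $\beta\ge1$, then $e_1\le n^{-1/2}\Theta$. If $\beta<1$, then $e_1\le n^{-1/2}\Theta^{1/\beta}\le Cn^{\gamma/d-2\gamma}\Theta$ on $\mathcal E'$. In both cases $e_1=o(n^{-\gamma})\Theta$. So \eqref{up} gives, on $\mathcal E'$,
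\begin{equation}\label{omega}
Z_n-\tilde Z_n\le n^\gamma\omega,\qquad \omega=(1+\eta)t+o(1)t^\theta .
\end{equation}
The $o(1)$ can be taken nonrandom and nonnegative, so $\omega$ is independent of $\tilde Z_n$.

\emph{Part (i).} The function $\phi(t)=\{z^2-(z-t)_+^2\}/2$ is nondecreasing, concave and $z$-Lipschitz, with $\phi(0)=0$. Since $z<z_*$, there is $a_0<a$ with $\phi(t)\le a_0(\sigma t)^\theta$ for all $t\ge0$. Choose $a'$ and $\eta$ with $(1+\eta)a_0<a'<a$. Then
\[
n^{2\gamma}\phi(\omega)\le n^{2\gamma}\{(1+\eta)\phi(t)+o(1)t^\theta\}\le a'\Theta .
\]
The quantity $x^2-(x-n^\gamma\omega)_+^2$ is nondecreasing in $x$, and $\kappa_n>0$. So, for $0\le x\le x_n$, Lemma~\ref{split}(a) and the usual bounds on $1-\Phi$ give
\[
P(\tilde Z_n>x-n^\gamma\omega\mid V)\le CF_n\big((x-n^\gamma\omega)_+\big)\le C(1+x)F_n(x)e^{n^{2\gamma}\phi(\omega)} .
\]
By \eqref{rare} and \eqref{omega}, $P(Z_n>x,\,M\ge1,\,\mathcal E')=o(F_n(x))$ uniformly. With \eqref{none}, this proves (i). It also proves (ii) when $a=\infty$.

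\emph{Upper bound in (ii).} This is trivial if $a=0$, so let $0<a<\infty$. For bounded $t$, Lemma~\ref{split}(a) gives
\[
P(\tilde Z_n>n^\gamma(z-\omega)\mid V)\le e^{a'\Theta}\exp\Big(-n^{2\gamma}\Big\{\frac{(z-(1+\eta)t)_+^2}2+a'(\sigma t)^\theta-o(1)\Big\}\Big).
\]
Bound the braces below by their infimum over $t$, and use \eqref{rare} and \eqref{none}. Letting $\eta\downarrow0$ and $a'\uparrow a$ gives the upper bound $-I(z)$.

\emph{Lower bound in (ii).} For $0<a<\infty$, the value $t=0$ in the definition of $I$ is covered by \eqref{none}. Fix $t\in(0,z]$ and $\eta>0$, and put $u_n=\sqrt n\{\sigma(t+\eta)n^\gamma\}^{1/d}$. Suppose that $|Y_{11}|>u_n$ and no other entry is large. Then \eqref{low}, with a smaller $\eta$, gives $Z_n-\tilde Z_n\ge tn^\gamma$ on $\tilde{\mathcal E}\cap\mathcal E_0$. By independence,
\begin{equation}\label{jump}
P(Z_n>zn^\gamma)\ge\tfrac12P(|Y|>u_n)\,P\big(\tilde Z_n>(z-t)n^\gamma,\ \tilde{\mathcal E}\big)-Ce^{-cn}.
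\end{equation}
The last probability is $\exp(-n^{2\gamma}\{(z-t)^2/2+o(1)\})$. Since $u_{n+1}/u_n\to1$, monotonicity of the tail gives
\[
\limsup_nn^{-2\gamma}\log P(|Y|>u_n)=-a\{\sigma(t+\eta)\}^\theta .
\]
This is a limit if $a$ is one. Let $\eta\downarrow0$ and optimize over $t$.

If $a=0$, use instead the level $b$ of the next subsection, with $x_n=1$ and $t=z$. Then \eqref{jump} still holds, its last probability tends to $1/2$, and we obtain the rate $I(z)=0$. This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{poly}}
In (ii), fix $r\in(4,\alpha)$. Take $b=n^{1/2-(r-4)/(4r)}$, so that $\varepsilon_n\le Cn^{-(r-4)/4}$. Then \eqref{level} holds with $x_n=K\sqrt{\log n}$ for any fixed $K$, and $F_n\sim1-\Phi$ on $[0,x_n]$. The case $x\le1$ follows from \eqref{none} and $P(M\ge1)\to0$. So let $x\ge1$.

Given $A_1>0$, choose $m_0$ and $K$ so that $P(M>m_0)$ and $1-\Phi(x_n/2)$ are $O(n^{-A_1})$. Put $e_\infty=\max V_{ij}/\sqrt n$ and $\mathcal J=\{e_\infty>\rho x^{1/d}\}$, where $\rho\in(0,1)$. By \eqref{up} with $\eta=1$, on $\mathcal E\cap\mathcal J^c\cap\{M\le m_0\}$ we have $Z_n-\tilde Z_n\le C_2\rho x$, with $C_2$ independent of $\rho$. Choose $\rho$ so small that
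\[
C_2\rho<\tfrac12,\qquad C_2\rho K^2<(r-4)/4,\qquad \rho^d<\sigma/2 .
\]
For $x\le x_n$, the part of this event on which $M\ge1$ and $Z_n>x$ has probability at most
\[
C\varepsilon_nP(\tilde Z_n>(1-C_2\rho)x)\le C\varepsilon_n\,x\,n^{C_2\rho K^2}(1-\Phi(x))=o(1-\Phi(x)).
\]
For $x>x_n$, the part on which $Z_n>x$ has probability at most $P(\tilde Z_n>x_n/2)=O(n^{-A_1})$. With \eqref{none} we conclude that, uniformly in $x\ge1$,
\begin{equation}\label{two}
P(Z_n>x)=(1+o(1))(1-\Phi(x))+P(Z_n>x,\,\mathcal J)+O(n^{-A_1}).
\end{equation}

(i) We have $P(\mathcal J)\le npP(|Y|>\rho\sqrt nx^{1/d})=o(n^{2-r/2}x^{-r/d})$, and $r/d>1$. In the stated range, $1-\Phi(x)\ge cn^{2-r/2}/x$. So (i) follows from \eqref{two} with $A_1$ large.

(ii) Let $\pi_n=npP(|Y|>\sqrt n(\sigma x)^{1/d})$. Uniformly in $1\le x\le n^A$, regular variation gives $\pi_n\to0$, $P(\mathcal J)\le C\pi_n$, and $n^{-A_1}=o(\pi_n)$ for large $A_1$. It suffices to consider sequences $x=x(n)$ that are bounded or tend to infinity. The bounded case is immediate from \eqref{two}.

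Let $x\to\infty$. By independence, $P(\mathcal J,\,M\ge2)\le C\varepsilon_n\pi_n$ and $P(\mathcal J,\,|\tilde Z_n|>\sqrt x)=o(\pi_n)$. Also $P(\mathcal E^c)=o(\pi_n)$. On the rest of $\mathcal J$ we have $e_1=e_2=e_\infty$, so \eqref{up} and \eqref{low} give $\sigma Z_n=(1+o(1))e_\infty^d$ uniformly. For every sequence $c_n\to1$, regular variation gives $P(e_\infty^d>c_n\sigma x)\sim\pi_n$, and this event lies in $\mathcal J$. Hence $P(Z_n>x,\,\mathcal J)\sim\pi_n$, and \eqref{two} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{plug}}
The new statistic is $\hat Z_n=Z_n-c_n(\hat\Delta-\Delta)$, with nonrandom $0<c_n\le C$. Use $b$ and $x_n$ from the relevant proof above. Define $\hat\Delta_b$ by setting to zero those summands of $\hat\Delta$ that involve a large entry. Then $\hat\Delta\ge\hat\Delta_b$, with equality if $M=0$.

Since $\E(Y_{11}-Y_{12})^4=12+2\Delta$, we have $\E\hat\Delta_b=\Delta+O(\varepsilon_n)$. The summands of $\hat\Delta_b$ are independent, bounded by $16b^4$, and have variance at most $Cb^4$. By Bernstein's inequality,
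\[
c_n|\hat\Delta_b-\Delta|\le\rho_n:=C(b/\sqrt n+\varepsilon_n)
\]
outside an event of probability $2e^{-cn/b^2}$. Therefore
\[
P(\tilde Z_n>x+\rho_n)P(M=0)-2e^{-cn/b^2}\le P(\hat Z_n>x)\le P(Z_n>x-\rho_n)+2e^{-cn/b^2}.
\]
By \eqref{level}, $x_n\rho_n\to0$. The left side is asymptotic to $F_n(x)$ by Lemma~\ref{split}(a), applied with $x_n+1$. So is the right side, by Theorem~\ref{main}(i) or Theorem~\ref{poly}(i), and by the CLT when $x<\rho_n$. This completes the proof. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem[Augeri(2016)]{Aug} Augeri, F. (2016). On the large deviations of traces of random matrices. arXiv:1605.03894.
\bibitem[Bai et al.(2009)]{Bai09} Bai, Z., Jiang, D., Yao, J.-F. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. \emph{Ann. Statist.} 37.
\bibitem[Bolthausen(1982)]{Bol} Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10.
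\bibitem[Bordenave and Caputo(2014)]{BC} Bordenave, C. and Caputo, P. (2014). A large deviation principle for Wigner matrices without Gaussian tails. \emph{Ann. Probab.} 42.
\bibitem[Dal Borgo et al.(2019)]{DHR} Dal Borgo, M., Hovhannisyan, E. and Rouault, A. (2019). Mod-Gaussian convergence for random determinants. \emph{Ann. Henri Poincar\'e} 20.
\bibitem[D\"oring and Eichelsbacher(2009)]{DE09} D\"oring, H. and Eichelsbacher, P. (2009). Moderate deviations in random graphs and Bernoulli random matrices. arXiv:0901.3246.
\bibitem[D\"oring and Eichelsbacher(2013)]{DE13} D\"oring, H. and Eichelsbacher, P. (2013). Moderate deviations for the determinant of Wigner matrices. arXiv:1301.2915.
\bibitem[Ibragimov and Linnik(1971)]{IL} Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\bibitem[Jiang and Wang(2017)]{JW} Jiang, H. and Wang, S. (2017). Moderate deviation principles for classical likelihood ratio tests of high-dimensional normal distributions. \emph{J. Multivariate Anal.} 156.
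\bibitem[Lata\l a(2005)]{Lat} Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133.
\bibitem[Ledoit and Wolf(2002)]{lw} Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Ann. Statist.} 30.
\bibitem[Mingo and Speicher(2012)]{MS} Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262. arXiv:0909.4277.
\bibitem[Nagaev(1969)]{Nag} Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I, II. \emph{Theory Probab. Appl.} 14.
\bibitem[Nguyen and Vu(2014)]{NV} Nguyen, H. H. and Vu, V. (2014). Random matrices: law of the determinant. \emph{Ann. Probab.} 42.
\bibitem[Rubin and Sethuraman(1965)]{RS} Rubin, H. and Sethuraman, J. (1965). Probabilities of moderate deviations. \emph{Sankhy\=a A} 27.
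\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\bibitem[Talagrand(1995)]{Tal} Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.
\bibitem[Tikhomirov(2016)]{Tik} Tikhomirov, K. E. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.} 212. arXiv:1409.7975.
\bibitem[Vaaler(1985)]{Vaa} Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12.
\bibitem[Wang et al.(2013)]{WYMC} Wang, C., Yang, J., Miao, B. and Cao, L. (2013). Identity tests for high dimensional data using RMT. \emph{J. Multivariate Anal.} 118. arXiv:1203.3278.
\bibitem[Wang, Han and Pan(2018)]{WHP} Wang, X., Han, X. and Pan, G. (2018). The logarithmic law of sample covariance matrices near singularity. \emph{Bernoulli} 24.
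\bibitem[Yin(2024)]{Yin} Yin, Y. (2024). Liberating dimension and spectral norm: a universal approach to spectral properties of sample covariance matrices. arXiv:2401.01012.
\bibitem[Zheng et al.(2015)]{ZBY} Zheng, S., Bai, Z. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. \emph{Ann. Statist.} 43.
\end{thebibliography}
\end{document}
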